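# Exactness and Robustness Limits of Time-Invariant Distributed Dynamics for Normalized Nash Equilibrium Seeking in Nonsmooth Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how accurately continuous-time dynamics can find the normalized Nash equilibrium of a strongly monotone game when each player knows only its own cost. We consider all time-invariant, finite-dimensional algorithms that are ultimately bounded and depend upper semicontinuously on the costs, and we ask for guarantees from every initial state. If the costs may have kinks that couple the players, then no such algorithm is exact without coordinated subgradient selections, however many multipliers or other variables are exchanged. This already holds for two players with scalar actions and no constraints. In contrast, $2N$ exchanged scalars suffice for $N$-player games with Lipschitz pseudo-gradients. We then consider algorithms that exchange only actions and their estimates. Let $E_\delta$ be the worst asymptotic error under transmission errors of small size $\delta$. We prove that $(E_0+\delta)E_\delta\ge c\delta$ for Lipschitz games on any compact convex feasible set that is not a box and fixes no action. For nonsmooth games on a feasible set containing the unit ball, we prove that $(E_0^2+\delta)E_\delta\ge c\delta$. Smoothed penalty flows attain both bounds up to constants, so the optimal errors are of order $\delta^{1/2}$ and $\delta^{1/3}$, respectively.**

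***Index Terms*—Fundamental limits, Nash equilibrium seeking, nonsmooth games, penalty methods, topological degree.**

## I. Introduction

### A. Literature Review

*1) Penalty Methods and Multiplier-Free Methods:* The usual target in a game with shared constraints is the normalized, or variational, Nash equilibrium [2], [3]. Most distributed algorithms find it by exchanging Lagrange multipliers, e.g., [4], [5].

Sun and Hu [1] replaced the multipliers by penalties. Their $\ell_1$ penalty flow is exact, provided that the partial subgradients chosen by the players form a total subgradient of the penalty [1, (4)]. They observed that this coordination is hard to maintain when every player uses its own estimate of the joint action [1, Remarks 2, 5, and 8]. Their algorithm for the general case therefore combines the estimator of [6] with a squared $\ell_2$ penalty, and it is inexact.

More recent methods avoid multiplier exchange in other ways. The hierarchical scheme in [7] is built on vanishing regularization. The dynamics in [8] and [9] keep private multipliers, and they reach the normalized equilibrium when these are initialized identically.

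*2) Lower Bounds for Decentralized Processes:* Hurwicz [10] and Mount and Reiter [11] bounded the dimension of the messages needed for decentralized resource allocation. Their method combines agents from two environments that have the same equilibrium message, and we use this device throughout. Calsamiglia [12] showed that no finite dimension suffices in nonconvex economies with increasing returns.

Impossibility results for game dynamics include [13]–[15]. They exploit the instability of a particular equilibrium or the topology of the equilibrium set. The games considered here are convex and strongly monotone, and their normalized equilibrium is unique.

### B. Motivation and Contribution

The work [1] leaves a choice between an exact method that needs coordination and a distributed method that is inexact. We ask whether a better design, or a few additional messages, can remove this choice. For time-invariant, finite-dimensional algorithms that satisfy the regularity and boundedness conditions of Assumption 1 below, we obtain the following answers.

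1) For games with coupled kinks, **no finite number of exchanged variables gives exact convergence from every initial state without coordinated selections** (Theorem 1). Every algorithm fails on some smooth game to which at most one $\ell_1$ penalty term has been added. Finitely many variables do suffice for Lipschitz games (Proposition 1), and countably many suffice in general (Remark 4).

2) If only actions and their estimates are exchanged, then nominal accuracy must be traded against robustness, whatever finite private memory the players have (Theorems 2 and 3). In particular, on a compact feasible set that is not a box and fixes no action, every exact algorithm of this kind has a worst-case error of order one under arbitrarily small transmission errors.

3) Smoothed penalty flows attain both tradeoffs up to constants (Theorem 4). They need no coordination and no constraint qualification.

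To our knowledge, Theorems 1–3 are new. They do not apply to algorithms that rely on clocks, diminishing gains, or prescribed initial values.

## II. Notations and Preliminaries

*Notations:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $e_i$ is the $i$th unit vector, and $\mathbb B_R$ is the open ball of radius $R$ about the origin. For a closed convex set $\Omega$, $P_\Omega$ is the projection, $N_\Omega$ is the normal cone, and $B(x)\triangleq x-P_\Omega(x)$. The map $B$ is monotone and nonexpansive. A *box* is a product of intervals. A set-valued map is *regular* if it is upper semicontinuous with nonempty compact convex values.

We use three standard facts.

1) A regular map has locally Lipschitz approximations whose graphs lie arbitrarily close to its graph. The common Brouwer degree of all sufficiently close approximations defines its degree, which has the usual existence, homotopy, and product properties [16].

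2) Suppose that all solutions of a regular differential inclusion starting in a compact set exist on $[0,T]$. Then they form a compact set in the uniform norm. Solutions of a sufficiently close approximation, started in the same set, are uniformly close to solutions of the inclusion [17, Secs. 7 and 8].

3) Every open cover of a compact subset of $\mathbb R^K$ has a finite open refinement in which no point lies in more than $K+1$ sets [18].

## III. Problem Formulation

There are $N\ge2$ players with actions $x_i\in\mathbb R$. The feasible set $\Omega\subseteq\mathbb R^N$ is nonempty, closed, convex, and known to all players. Each cost $f_i:\mathbb R^N\to\mathbb R$ is continuous, and convex in $x_i$.

Fix $\rho,G>0$. A game $f=(f_1,\dots,f_N)$ belongs to the class $\mathcal G$ if there is a maximal monotone map $F$, strongly monotone with modulus $\rho$, such that
$$\emptyset\ne F(x)\subseteq\prod_i\partial_{x_i}f_i(x),\qquad \|v\|\le G(1+\|x\|)\ \text{ for all } v\in F(x).$$
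The product is a singleton almost everywhere, so the costs determine $F$. The *normalized Nash equilibrium* $x^*=x^*(f)$ is the unique solution of
$$0\in F(x^*)+N_\Omega(x^*).\tag{1}$$
The subclass $\mathcal G_L$ consists of the games for which $F$ is single-valued and $G$-Lipschitz.

*Remark 1:* In [1, Assumption 3], $F$ is the whole product. We allow a strict inclusion in order to cover kinks that couple the players. The penalized game [1, (2)] has such kinks, and its map is the one called $F+\alpha\Phi$ there.

An *algorithm* gives player $i$ a state $\xi_i\in\mathbb R^{n_i}$ whose first coordinate is $x_i$. The player transmits a subvector $s_i$ of $\xi_i$ that includes $x_i$. Let $\xi\in\mathbb R^n$ and $s\in\mathbb R^K$ be the stacked vectors. Player $i$ follows
$$\dot\xi_i\in U_i\big(\xi_i,\ s_{-i}+d_i(t);\ f_i\big),\tag{2}$$
where $d_i$ is a measurable transmission error. The rule $U_i$ may depend on $\Omega$ and on the class of games, but not on the other players' costs. Every player may hear every transmitted variable, so all communication graphs are included.

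With an algorithm we associate a *nominal closed loop*
$$\dot\xi\in\mathcal U(\xi;f)\subseteq\prod_iU_i(\xi_i,s_{-i};f_i).\tag{3}$$
If the rules are single-valued, then (3) is just (2) with $d=0$. A strict inclusion models coordinated selections such as [1, (4)].

*Assumption 1:* Let $\{f^\theta\}_{\theta\in\Theta}$ be any *continuous family* in the class under consideration. This means that $\Theta$ is a compact subset of a Euclidean space and $(\theta,x)\mapsto f^\theta(x)$ is continuous. Then the following hold.

a) The map $(\xi,\theta)\mapsto\mathcal U(\xi;f^\theta)$ is regular.

b) There is an $R$ such that, for every $\theta\in\Theta$, every maximal solution of (3) exists on $[0,\infty)$ and satisfies $\limsup_{t\to\infty}\|\xi(t)\|<R$.

*Remark 2:* Values, partial subdifferentials, partial proximal maps, and local averages of $f_i$ all vary upper semicontinuously along continuous families. Some condition like a) is natural in a bound on message dimension, because a single real number can encode an entire cost function.

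For $\delta\ge0$, define
$$E_\delta\triangleq\sup\ \limsup_{t\to\infty}\|x(t)-x^*(f)\|.$$
The supremum is over all games in the class, all errors with $\|d_i(t)\|_\infty\le\delta$, and all solutions of (2) on $[0,\infty)$. Let $\bar E$ be the corresponding supremum over solutions of (3). Then $\bar E\le E_0\le E_\delta$, and $\bar E=E_0$ when no coordination is used.

A *nominal rest point* of $f$ is a state with $0\in\mathcal U(\xi;f)$. An algorithm is *multiplier-free* if each coordinate of $s$ equals the action of some fixed player at every nominal rest point of every game in the class. This allows the consensus estimates of [1] and [6], together with arbitrary private states.

## IV. Algorithms With Finitely Many Exchanged Variables

### A. Rest Points

The first lemma is the device of [10] and [11], adapted to transmission errors.

*Lemma 1:* Let $\xi$ and $\xi'$ be nominal rest points of $f$ and $f'$, with $\|s-s'\|_\infty\le\delta$. Fix $i$, and suppose that the *spliced game* $f''=(f_i',f_{-i})$ is in the class. Then $\xi''=(\xi_i',\xi_{-i})$ is a constant solution of (2) for $f''$, with errors at most $\delta$. In particular, $\|x''-x^*(f'')\|\le E_\delta$.

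*Proof:* Take $d_i=s'_{-i}-s''_{-i}$, and $d_j=s_{-j}-s''_{-j}$ for $j\ne i$. Each player then has the same cost, state, and received signal as at its original rest point. ■

For a continuous family, let $W\triangleq\{(\theta,\xi):0\in\mathcal U(\xi;f^\theta)\}$. This set is compact under Assumption 1. Rest points need not be unique or depend continuously on $\theta$. The next two lemmas make up for this.

*Lemma 2:* Let Assumption 1 hold, and let $\Theta\subset\mathbb R^m$ be compact and convex, with $0$ in its interior. Let $D:W\to\mathbb R^m$ be continuous. Suppose that $D(\theta,\xi)\ne-\mu\theta$ for all $\mu>0$ whenever $\theta\in\partial\Theta$. Then $D$ has a zero on $W$.

*Proof:* See Appendix A. ■

*Lemma 3:* Let Assumption 1 hold, and let $\Theta=[-\frac12,\frac12]^m$ with $m>K$. Then $W$ has a compact connected subset on which $s$ is constant and some coordinate of $\theta$ varies by at least $\frac12$.

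*Proof:* See Appendix B. ■

### B. Exactness for Lipschitz Games

Let player $i$ transmit one additional scalar $z_i$. Let $z^i$ be its received copy of $z$, with $z^i_i=z_i$. Consider
$$\dot z_i=-F_i(P_\Omega(z^i))-\sigma^{-1}B_i(z^i),\qquad\dot x_i=[P_\Omega(z^i)]_i-x_i.\tag{4}$$
This is the flow of Robinson's normal map [19], whose strong monotonicity is known [20]. We record the consequence for comparison.

*Proposition 1:* If $0<\sigma<4\rho/G^2$, then (4) satisfies Assumption 1 on $\mathcal G_L$. It has $K=2N$ and $E_\delta\le C\delta$ for all $\delta\ge0$, with $C$ independent of $\delta$.

*Proof:* Let $M=F\circ P_\Omega+\sigma^{-1}B$, $p=P_\Omega(z)-P_\Omega(z')$, and $q=B(z)-B(z')$. Since $\langle p,q\rangle\ge0$,
$$\langle M(z)-M(z'),p+q\rangle\ge\rho\|p\|^2-G\|p\|\|q\|+\sigma^{-1}\|q\|^2.$$
The right side is positive definite, so $M$ is strongly monotone as well as Lipschitz. Its zero $x^*-\sigma F(x^*)$ projects onto $x^*$. The claim follows from $\dot z=-M(z)+O(\delta)$ and $\dot x=P_\Omega(z)-x+O(\delta)$. ■

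### C. Main Result

*Theorem 1:* Suppose that $\Omega\supseteq\mathbb B_1$, $\rho\le\frac12$, and $G\ge5$. Every algorithm that satisfies Assumption 1 on $\mathcal G$ has $E_0>0$, whatever the dimensions $n$ and $K$.

More precisely, $\mathcal G$ contains a game of the form
$$f_i=\tfrac12x_i^2+g_i(x_1+x_2)+\alpha|x_1+x_2|\quad(i=1,2),\qquad f_i=\tfrac12x_i^2\quad(i\ge3),\tag{5}$$
with $g_1,g_2$ smooth and convex and $\alpha\ge0$, for which (2) with $d=0$ has a constant solution with $x\ne x^*$.

*Proof:* See Appendix C. ■

The idea is as follows. A kink forces the transmitted vector to carry one number, namely the multiplier of that kink. By continuity, it must still carry this number after the kink has been slightly smoothed. The smoothed cost has room for a new and much smaller kink, which forces another number. After $K+1$ steps, Lemma 3 gives a contradiction.

*Remark 3:* The game (5) is a smooth game with the $\ell_1$ penalty of the shared constraint $x_1+x_2=0$. Theorem 1 shows that no finite list of additional messages can replace the coordination in [1, (4)], as long as the rules depend regularly on the penalized costs. It does not apply to rules that are given the smooth part and the common kink separately, because that splitting is not continuous in the cost. Also, the wrong rest point may be unstable, and its action may be a non-normalized Nash equilibrium.

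## V. Multiplier-Free Algorithms

### A. Lipschitz Games With Shared Constraints

*Theorem 2:* Suppose that $\Omega$ is compact and is not a box, and that no coordinate is constant on $\Omega$. Let $\rho\le1$ and $G\ge1+\max_{x\in\Omega}\|x\|$. There is a $c>0$, depending only on $\Omega$, such that every multiplier-free algorithm satisfying Assumption 1 on $\mathcal G_L$ obeys
$$(\bar E+\delta)\,E_\delta\ge c\,\delta\qquad\text{for all }\delta>0.\tag{6}$$

*Proof:* See Appendix D. ■

The inequality involves $\bar E$, so it applies even when nominal exactness is obtained through coordination. If $\bar E=0$, then $E_\delta\ge c$ for every $\delta>0$.

The theorem fails for boxes. On a box, the contraction $x\mapsto P_\Omega(x-\rho G^{-2}F(x))$ can be evaluated player by player. The flow toward it is multiplier-free and has $E_\delta=O(\delta)$.

### B. Nonsmooth Games

*Theorem 3:* Suppose that $\Omega\supseteq\mathbb B_1$, $\rho\le\frac12$, and $G\ge5$. Every multiplier-free algorithm satisfying Assumption 1 on $\mathcal G$ obeys
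$$(E_0^2+\delta)\,E_\delta\ge10^{-9}\,\delta\qquad\text{for all }0<\delta\le10^{-3}.\tag{7}$$
The same bound holds on the subclass of $\mathcal G$ with smooth costs, for which no common Lipschitz constant is imposed.

*Proof:* See Appendix E. ■

### C. Penalty Flows That Attain the Bounds

Let $y^i$ be player $i$'s received copy of $x$, with $y^i_i=x_i$. Fix $0<\sigma\le1$. For $\mathcal G_L$, use the squared-distance penalty flow
$$\dot x_i=-F_i(y^i)-\sigma^{-1}B_i(y^i).\tag{8}$$
For a single affine constraint, this is the squared $\ell_2$ flow [1, (10)].

For $\mathcal G$, add local smoothing as in [21]. Let $Z$ be uniform on $[-1,1]^N$, define $F^\sigma(x)=\mathbb E\,F(x+\sigma Z)$, and use
$$\dot x_i=-F_i^\sigma(y^i)-\sigma^{-1}B_i(y^i).\tag{9}$$
Player $i$ can evaluate $F_i^\sigma$ from its own cost, since
$$F^\sigma_i(x)=\frac1{2\sigma}\,\mathbb E\big[f_i(x_i+\sigma,x_{-i}+\sigma Z_{-i})-f_i(x_i-\sigma,x_{-i}+\sigma Z_{-i})\big].\tag{10}$$

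*Theorem 4:* The flows (8) and (9) are multiplier-free and satisfy Assumption 1 on $\mathcal G_L$ and $\mathcal G$, respectively. There is a $C=C(N,\rho,G,\Omega)\ge1$ such that the following hold.

a) On $\mathcal G_L$, the flow (8) has $E_\delta\le C(\sigma+\delta/\sigma)$ for all $\delta\ge0$.

b) On $\mathcal G$, the flow (9) has $E_\delta\le C(\sqrt\sigma+\delta/\sigma)$ for $0\le\delta\le\sigma/C$.

*Proof:* See Appendix F. ■

Thus (8) attains (6) up to a constant for every $\sigma\in[\delta,\delta^{1/2}]$. Likewise, (9) attains (7) up to a constant for every $\sigma\in[C\delta,\delta^{2/3}]$. Since $\bar E\le E_0\le E_\delta$, we obtain the following.

*Corollary 1:* As $\delta\to0$, the infimum of $E_\delta$ over multiplier-free algorithms satisfying Assumption 1 is $\Theta(\delta^{1/2})$ in the setting of Theorem 2, and $\Theta(\delta^{1/3})$ in the setting of Theorem 3.

*Remark 4:* Countably many variables escape Theorem 1. Run a copy $x^{(j)}$ of (9) with $\sigma=4^{-j}$ for each $j\ge0$, and set
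$$\dot x_i=-x_i+x_i^{(0)}+\sum_{j\ge0}\operatorname{sat}_j\big(x_i^{(j+1)}-x_i^{(j)}\big),$$
where $\operatorname{sat}_j$ clips to $[-4C2^{-j},4C2^{-j}]$. For small $\delta$, each copy with $4^{-j}\ge\delta^{2/3}$ has asymptotic error at most $2C2^{-j}$. The terms involving only such copies are eventually unclipped and telescope, and the remaining terms sum to $O(\delta^{1/3})$. For $\delta=0$, the same argument applies to every partial sum. Hence $E_0=0$ and $E_\delta=O(\delta^{1/3})$.

## VI. Example

Take $N=2$, $f_i=\frac12(x_i-1)^2$, and the constraint $u\triangleq x_1+x_2\le0$, so that $x^*=0$. Suppose that player 1 overestimates $x_2$ by $\delta>0$, while player 2 sees $x_1$ exactly.

With the $\ell_1$ penalty and $\alpha>2+\delta$, the dynamics are
$$\dot x_1\in1-x_1-\alpha\mathcal H(u+\delta),\qquad\dot x_2\in1-x_2-\alpha\mathcal H(u),$$
where $\mathcal H$ is the subdifferential of $\max\{0,\cdot\}$. We have $\dot u>2$ for $u<-\delta$, and $\dot u<2+\delta-\alpha<0$ for $u>-\delta$. Hence $u$ reaches $-\delta$ in finite time and stays there. From then on $\dot x_2=1-x_2$, so every solution converges to $(-1-\delta,1)$. The error exceeds $\sqrt2$, however small $\delta$ is.

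With the flow (8) and $\delta<4\sigma$, the rest point satisfies
$$x_1+x_2=\frac{4\sigma-\delta}{2(1+\sigma)},\qquad x_1-x_2=-\frac\delta{2\sigma}.$$
These are the two error terms of Theorem 4a), and they balance when $\sigma$ is of order $\delta^{1/2}$.

## VII. Conclusion

We studied time-invariant, finite-dimensional, ultimately bounded dynamics that depend regularly on the costs. Such dynamics cannot find the normalized equilibrium of every nonsmooth strongly monotone game from every initial state without coordinated selections, however many variables they exchange. When only actions and their estimates are exchanged, smoothed penalty flows give the optimal tradeoff between accuracy and robustness, up to constants, in the settings of Theorems 2 and 3. We have not determined the optimal tradeoff for nonsmooth games when a fixed positive number of multipliers is allowed.

## Appendix

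### A. Proof of Lemma 2

We first show that $\mathcal U(\cdot\,;f^0)$ has degree $(-1)^n$ on a large ball. The argument is Krasnosel'skii's translation-operator method [22].

Every solution starting in $\overline{\mathbb B}_R$ lies in $\mathbb B_R$ at some time in a fixed interval $[1,T_0]$. Otherwise, compactness of solution sets would give a solution that avoids $\mathbb B_R$ on $[1,\infty)$, contrary to Assumption 1b). Choose $R_1>R$ so that all these solutions stay in $\mathbb B_{R_1}$ on $[0,T_0]$. By the same argument, every solution starting on $\partial\mathbb B_{R_1}$ meets $\mathbb B_R$ by a fixed time $T_1$.

These three properties pass to any sufficiently close locally Lipschitz approximation. Let $\varphi_t$ be its flow. By iterating the first two properties, trajectories from $\overline{\mathbb B}_R$ remain in $\mathbb B_{R_1}$ forever. Hence $\|\varphi_t(\xi)\|<R_1$ whenever $\|\xi\|=R_1$ and $t\ge T_1$. In particular, no point of this sphere is stationary or periodic.

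The maps $(\varphi_t(\xi)-\xi)/t$, for $0<t\le T_1$, therefore join the approximation to $(\varphi_{T_1}(\xi)-\xi)/T_1$ without zeros on the sphere. The last map points strictly inward, so its degree is $(-1)^n$.

Now suppose that $D$ has no zero on $W$, and extend $D$ continuously to $\Theta\times\mathbb R^n$. On $\overline{\mathbb B}_{R_1}\times\Theta$, use the two homotopies
$$\mathcal U(\xi;f^\theta)\times\{(1-t)D(\theta,\xi)+t\theta\},\qquad\mathcal U(\xi;f^{(1-t)\theta})\times\{\theta\},\qquad0\le t\le1.$$
Neither has a zero on the boundary, by the hypothesis on $D$ and because all rest points lie in $\mathbb B_R$. The final map has degree $(-1)^n$. Hence the initial map has a zero, which is a contradiction.

### B. Proof of Lemma 3

Call a subset of $W$ *small* if its $\theta$-projection has diameter less than $\frac12$ in the maximum norm. Suppose that every component of every level set $W_v=\{(\theta,\xi)\in W:s=v\}$ is small.

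In a compact metric space, a component is the intersection of its closed-and-open neighborhoods. Hence $W_v$ is a finite disjoint union of small compact sets. Enlarge these to disjoint small open subsets of $W$. By compactness, their union contains $s^{-1}(O_v)$ for some open neighborhood $O_v$ of $v$.

Refine the cover $\{O_v\}$ of $s(W)\subset\mathbb R^K$ to a finite cover of multiplicity at most $K+1$. Intersect the preimage of each member with the corresponding disjoint small sets. This gives a finite cover of $W$ by small open sets, again of multiplicity at most $K+1$.

Let $\{\chi_k\}$ be a subordinate partition of unity, and let $\theta^k$ be the parameter of a point in the $k$th set. Define $D_0=\sum_k\chi_k\theta^k$. By compactness, $\|D_0-\theta\|_\infty\le\eta$ on $W$ for some $\eta<\frac12$.

The image of $D_0$ lies in finitely many affine subspaces of dimension at most $K<m$. Choose $p$ outside this image with $\|p\|_\infty<\frac12-\eta$. Then $D=D_0-p$ has no zero, and $\|D-\theta\|_\infty<\frac12$. The last inequality excludes $D=-\mu\theta$ on $\partial\Theta$, which contradicts Lemma 2.

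### C. Proof of Theorem 1

Suppose that, for every game of the form (5) in $\mathcal G$, every constant solution of (2) with $d=0$ has action $x^*$.

*Step 1: A family of games.* For $|\vartheta|\le\frac12$, define $\psi(u;0,\vartheta)=|u|-\vartheta u$. For $0<r\le1$, define
$$\psi(u;r,\vartheta)=r\log\big(\cosh(u/r)+\vartheta\sinh(u/r)\big)-\vartheta u.$$
Since $|\psi(u;r,\vartheta)-\psi(u;0,\vartheta)|\le r\log4$, the function $\psi$ is jointly continuous. For $r>0$,
$$\partial_u\psi=\tanh(u/r+\operatorname{artanh}\vartheta)-\vartheta.\tag{11}$$
For all $r\ge0$, $\psi$ is convex and $\frac32$-Lipschitz in $u$, and it is minimized at $u=0$.

Let $m=K+1$. For $\kappa_j\in[0,2^{-j}]$, $r_j\in[0,1]$, and $\theta\in[-\frac12,\frac12]^m$, put
$$\Psi_\theta(u)=\sum_{j=1}^m\kappa_j\psi(u;r_j,\theta_j).$$
Give players 1 and 2 the costs $\frac12x_i^2+\Psi_\theta(x_1+x_2)$, and give the others $\frac12x_i^2$. This is a continuous family in $\mathcal G$, indexed by $(\kappa,r,\theta)$, with
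$$F(x)=x+\partial\Psi_\theta(x_1+x_2)(e_1+e_2),\qquad x^*=0.$$
For fixed $(\kappa,r)$, write $W(\kappa,r)$ for the set of pairs $(\theta,\xi)$ such that $\xi$ is a nominal rest point.

*Step 2: An open property.* Call $(\kappa,r)$ *$j$-rigid* if each of $\theta_1,\dots,\theta_j$ varies by less than $\frac12$ on every compact connected subset of $W(\kappa,r)$ on which $s$ is constant.

This property is open in $(\kappa,r)$. Indeed, suppose that it fails along a sequence converging to $(\kappa,r)$. The offending sets lie in a common compact set by Assumption 1b). A subsequence therefore converges in the Hausdorff metric to a compact connected set. The limit lies in $W(\kappa,r)$ by Assumption 1a). On it, $s$ is constant and one of $\theta_1,\dots,\theta_j$ varies by at least $\frac12$.

*Step 3: Adding one kink.* Suppose that $(\kappa,r)$ is $(j-1)$-rigid, that $r_l>0$ for $l<j$, and that $\kappa_l=r_l=0$ for $l\ge j$. This holds for $j=1$ with $\kappa=r=0$. By Step 2, we may raise $\kappa_j$ to a small positive value and keep $(j-1)$-rigidity. The resulting games have the form (5), so all their nominal rest points have action $0$.

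Take $(\theta,\xi)$ and $(\theta',\xi')$ in $W(\kappa,r)$ with $s=s'$. The terms $\kappa_j|u|$ cancel in $\Psi_{\theta'}-\Psi_\theta$, so this difference is smooth. Let $b$ be its derivative. By (11),
$$b(0)=-\kappa_j(\theta_j'-\theta_j),\qquad\sup_u|b'(u)|\le C_j\|\theta-\theta'\|,$$
where $C_j$ depends only on the fixed numbers $\kappa_l,r_l$ with $l<j$.

Suppose that $C_j\|\theta-\theta'\|\le\frac14$. Splice player 2 of the second game into the first game. The spliced game has the form (5), and its map is
$$F''(x)=x+\partial\Psi_\theta(x_1+x_2)(e_1+e_2)+b(x_1+x_2)e_2.$$
The last term is Lipschitz with constant at most $\sqrt2/4<\frac12$. Thus $F''$ is maximal monotone with modulus at least $\frac12$. Moreover, $F''(x)-x$ is bounded by $\frac32\sqrt2$, so the spliced game is in $\mathcal G$.

By Lemma 1, it has a constant solution with $d=0$ and action $0$. Our supposition gives $x^*(f'')=0$. Since $0$ is interior to $\Omega$, this means $0\in F''(0)$. The two relevant coordinates of any element of $F''(0)$ differ by $b(0)$. Hence $b(0)=0$, that is, $\theta_j=\theta_j'$.

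Thus $\theta_j$ is locally constant on every level set of $s$, and so it is constant on connected subsets of these level sets. Therefore $(\kappa,r)$ is $j$-rigid. By Step 2, it remains $j$-rigid when $r_j$ is raised to a small positive value. This restores the hypothesis of Step 3 with $j+1$ in place of $j$.

After $m$ steps we obtain an $m$-rigid pair with $m>K$, which contradicts Lemma 3.

### D. Proof of Theorem 2

*Lemma 4:* Under the hypotheses on $\Omega$, there are $\bar x\in\Omega$, a proper subspace $\mathcal T$ with orthogonal projector $T$, a vector $\nu\in\mathcal T^\perp$, and numbers $r>0$ and $\gamma\in(0,1]$ with the following properties. First, $Te_i\neq0$ for every $i$. Second, if $\|a-\bar x-\nu\|\le4r$, then $\|a-\bar x\|\le1$, and the vectors $\tau=T(a-\bar x)$ and $p=P_\Omega(a)-\bar x$ satisfy
$$\|p\|\le\|\tau\|,\qquad\langle p,\tau\rangle\ge\gamma\|\tau\|^2.\tag{12}$$

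*Proof:* If $\Omega$ has empty interior, take $\bar x$ in its relative interior, and let $\mathcal T$ be the direction space of its affine hull. Then $Te_i\ne0$ because no coordinate is constant on $\Omega$.

Otherwise, let $Q$ be the smallest box containing $\Omega$. Since $\Omega\ne Q$, some boundary point of $\Omega$ is interior to $Q$. Take an interior point of $\Omega$ close to it, and let $\bar x$ be a boundary point nearest to that interior point. Then $\bar x$ is interior to $Q$ and lies on the boundary of a ball contained in $\Omega$. So $N_\Omega(\bar x)$ is a ray. This ray is not parallel to an axis, since otherwise $\bar x\in\partial Q$. Let $\mathcal T$ be its orthogonal complement. Again $Te_i\ne0$ for every $i$.

In both cases, there is a $\Lambda$ such that $\operatorname{dist}(\bar x+\tau,\Omega)\le\Lambda\|\tau\|^2$ for all $\tau\in\mathcal T$. Also, $N_\Omega(\bar x)$ contains a ball of $\mathcal T^\perp$. Scale this ball so that its center $\nu$ and radius $4r$ satisfy $\|\nu\|+4r\le1$.

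For $a$ as in the statement, $a-\bar x-\tau\in N_\Omega(\bar x)$. Hence $P_\Omega(a-\tau)=\bar x$, and so $\|p\|\le\|\tau\|$. Let $\beta=1/(2\Lambda+1)$ and $q=P_\Omega(\bar x+\beta\tau)-\bar x$. Then $\|q\|\le\beta\|\tau\|$ and $\|q-\beta\tau\|\le\Lambda\beta^2\|\tau\|^2$. By the normal-cone inequality and the optimality of $p$,
$$-\langle\tau,p\rangle\le\tfrac12\|p\|^2-\langle a-\bar x,p\rangle\le\tfrac12\|q\|^2-\langle a-\bar x,q\rangle\le-\big(\beta-(\Lambda+\tfrac12)\beta^2\big)\|\tau\|^2.$$
This proves (12) with $\gamma=\beta/2$. ■

We may assume that $\bar E<\gamma r$ and $E_\delta<\infty$, since otherwise (6) holds with $c=\gamma r$. Let $h=\bar E/\gamma$ and $m=\dim\mathcal T^\perp\ge1$. We use the games $f_i=\frac12(x_i-a_i)^2$ with $a$ as in Lemma 4. They belong to $\mathcal G_L$ and have $x^*=P_\Omega(a)$.

Fix $\theta\in\mathcal T^\perp$ with $\|\theta\|\le r$. Consider $a=\bar x+\nu+\theta+\tau$, where $\tau\in\mathcal T$ and $\|\tau\|\le r$. By (12), every nominal rest point satisfies
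$$\langle T(x-\bar x),\tau\rangle\ge\gamma\|\tau\|^2-\bar E\|\tau\|.$$
This is positive when $\|\tau\|=r$. Lemma 2, with parameter $\tau$, gives a rest point with $T(x-\bar x)=0$. For this rest point, $\|\tau\|\le h$ and $\|x-\bar x\|\le2h$. Denote its action by $x(\theta)$.

Suppose that $\|x(\theta)-x(\theta')\|\le\delta$. Since the algorithm is multiplier-free, $\|s-s'\|_\infty\le\delta$. Splicing player $i$ gives the parameter $a''=a+(a_i'-a_i)e_i$, which satisfies $\|a''-\bar x-\nu\|\le4r$. The spliced action is within $4h$ of $\bar x$. By Lemma 1 and (12),
$$\gamma\,\|\tau+(a_i'-a_i)Te_i\|\le\|P_\Omega(a'')-\bar x\|\le E_\delta+4h.$$
Since $h\le E_\delta/\gamma$, it follows that $|a_i'-a_i|\,\|Te_i\|\le6E_\delta/\gamma^2$ for every $i$. Therefore
$$\|\theta-\theta'\|\le\|a-a'\|\le C_1E_\delta,\qquad C_1=\frac{6\sqrt N}{\gamma^2\min_i\|Te_i\|}.$$

For any $\varrho>C_1E_\delta$, the ball of parameters $\theta$ contains at least $(r/\varrho)^m$ points at mutual distance at least $\varrho$. The corresponding actions are more than $\delta$ apart, and they lie in an $m$-dimensional ball of radius $2h$. So there are at most $(1+4h/\delta)^m$ of them. Letting $\varrho\downarrow C_1E_\delta$ gives $r\le C_1E_\delta(1+4h/\delta)$. This proves (6) with $c=\gamma r/(4C_1)$.

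### E. Proof of Theorem 3

We may assume that $E_\delta\le10^{-3}$, since otherwise (7) is immediate. Choose $h$ with $52E_0<h\le0.06$, and put
$$r=16h^2,\qquad H=15\delta+52E_\delta+h.$$
Then $1/r>17$ and $H+h<\frac12$.

*Step 1: A family of smooth games.* Let $\omega$ be the 4-periodic function with $\omega(\lambda)=\lambda$ on $[-1,1]$ and $\omega(\lambda)=2-\lambda$ on $[1,3]$. The function $\zeta(\lambda)=\lambda-\omega(\lambda)$ is 2-Lipschitz, and it is constant on each interval $J_l=[4l-1,4l+1]$.

Let $T$ be the projector onto $\mathcal T=\{\tau:\tau_1+\tau_2=0\}$. For $\lambda\in[0,1/r]$ and $\tau\in\mathcal T$ with $\|\tau\|\le0.1$, define
$$f_i=\tfrac12\Big(x_i-\frac{r\lambda}2-\tau_i\Big)^2+r\log\cosh\Big(\frac{x_1+x_2}r-\zeta(\lambda)\Big)-x_i\tanh\omega(\lambda),\qquad i=1,2,$$
and $f_i=\frac12(x_i-\tau_i)^2$ for $i\ge3$.

We claim that splicing player 2 of the game $(\lambda',\tau')$ into the game $(\lambda,\tau)$ gives a game in $\mathcal G$ whenever
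$$|\zeta(\lambda)-\zeta(\lambda')|\le\sqrt r=4h.\tag{13}$$
The growth bound holds because $\|F''(x)-x\|<5$. For monotonicity, let $u=x_1+x_2$, and put
$$\beta_1=r^{-1}\operatorname{sech}^2(u/r-\zeta(\lambda)),\qquad\beta_2=r^{-1}\operatorname{sech}^2(u/r-\zeta(\lambda')).$$
The function $\log\operatorname{sech}^2$ is 2-Lipschitz, so $|\beta_1-\beta_2|\le\sqrt r(\beta_1+\beta_2)$. Completing the square in $v_1+v_2$ gives
$$v^\top DF''v=\|v\|^2+(\beta_1v_1+\beta_2v_2)(v_1+v_2)\ge\|v\|^2-\frac{(\beta_1-\beta_2)^2(v_1-v_2)^2}{8(\beta_1+\beta_2)}\ge\tfrac12\|v\|^2,$$
where we used $\beta_1+\beta_2\le2/r$. This proves the claim. In particular, the unspliced games are in $\mathcal G$, and their equilibria are $x^*=\frac{r\lambda}2(e_1+e_2)+\tau\in\mathbb B_1$.

*Step 2: Two excluded configurations.* Call a nominal rest point *tuned* if $Tx=0$, that is, if $x=\frac u2(e_1+e_2)$. At a tuned rest point, $\|\tau\|\le E_0$ and $|u-r\lambda|\le\sqrt2E_0$. Let $\Gamma$ be the compact set of pairs $(\lambda,u)$ arising from tuned rest points.

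Let $\delta'\in\{0,\delta\}$. Take $(\lambda,u),(\lambda',u')\in\Gamma$ satisfying (13) and $|u-u'|\le2\delta'$. Since the algorithm is multiplier-free, Lemma 1 applies with error $\delta'$. The spliced equilibrium $y$ is thus within $E_{\delta'}$ of $(u/2,u'/2,0,\dots,0)$. Hence $y\in\mathbb B_1$, $F''(y)=0$, and $|y_1-y_2|\le\delta'+\sqrt2E_{\delta'}$.

Put $w=(y_1+y_2)/r$ and
$$\phi_\lambda(w)=\tfrac r2(w-\lambda)+\tanh\big(w-\lambda+\omega(\lambda)\big)-\tanh\omega(\lambda).$$
The first two equations of $F''(y)=0$ read
$$\phi_\lambda(w)=\tau_1-\tfrac12(y_1-y_2),\qquad\phi_{\lambda'}(w)=\tau_2'+\tfrac12(y_1-y_2).$$
Both right sides have magnitude at most $\delta'/2+1.71E_{\delta'}<1/15$. Since $\operatorname{sech}^2\ge1/15$ on $[-2,2]$, we also have $|\phi_\lambda(w)|\ge\min\{|w-\lambda|,1\}/15$, and likewise for $\lambda'$. Therefore
$$|\lambda-\lambda'|\le15\delta'+52E_{\delta'}.$$
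It follows that no two points of $\Gamma$ satisfy either of the following conditions.

(P1) $u=u'$ and $h\le|\lambda-\lambda'|\le2h$.

(P2) $\lambda$ and $\lambda'$ lie in the same $J_l$, $|u-u'|\le2\delta$, and $|\lambda-\lambda'|\ge H$.

Both conditions are closed. They therefore remain excluded on a relatively open neighborhood $O$ of $\Gamma$ in the strip $[0,1/r]\times\mathbb R$. We choose $O$ so that $-\frac12<u<\frac32$ on it.

*Step 3: A path across the strip.* We claim that $O$ contains a path from $\lambda=0$ to $\lambda=1/r$. This is a form of Browder's continuation argument [23].

Suppose that there is no such path. Put $\chi=-1$ on the path components of $O$ that meet $\lambda=0$, and $\chi=1$ on the others. Extend $\chi|_\Gamma$ continuously to the strip, with value $-1$ on the line $\lambda=0$ and value $1$ on the line $\lambda=1/r$.

Apply Lemma 2 with parameter $(\lambda-\frac1{2r},\tau)$ and $D=(\chi(\lambda,x_1+x_2),Tx)$. Its boundary condition holds at the endpoints of $\lambda$ by construction. It holds at $\|\tau\|=0.1$ because $\langle Tx,\tau\rangle\ge\|\tau\|^2-E_0\|\tau\|>0$. We obtain a tuned rest point with $\chi=0$, which is impossible.

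Fix such a path $(\lambda(t),u(t))$, $0\le t\le1$. We next show that
$$u(t)=u(t')\quad\Longrightarrow\quad|\lambda(t)-\lambda(t')|<h.\tag{14}$$
Otherwise, by compactness, there is a violating pair $t<t'$ with $t'-t$ minimal. Since (P1) is excluded, $|\lambda(t)-\lambda(t')|>2h$. If $u$ takes the value $u(t)$ at an intermediate time, one of the two shorter pairs violates (14). If it does not, then $u-u(t)$ has one sign on $(t,t')$. The intermediate value theorem then gives interior times, arbitrarily close to $t$ and $t'$, at which $u$ has equal values. These also form a shorter violating pair. Both cases contradict minimality.

*Step 4: Counting.* Mark the values $\lambda=4l+jH$, where $l$ and $j$ are integers with $1\le l\le\lfloor1/(4r)\rfloor-1$ and $0\le jH\le\frac12$. There are at least $1/(16rH)$ marked values, and they are at least $H$ apart. Choose one point of the path above each of them.

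Let $(\lambda,u)$ be a chosen point, and let $(\lambda',u')$ be any point of the path with $|u-u'|\le2\delta$. Let $I$ be the closed interval between $u$ and $u'$. Define $I_1$ as the set of $u''\in I$ for which some path point $(\lambda'',u'')$ has $|\lambda''-\lambda|\le H$. Define $I_2$ in the same way with $|\lambda''-\lambda|\ge H$. These sets are closed and cover $I$.

Since (P2) is excluded, the path points defining $I_2$ in fact satisfy $|\lambda''-\lambda|>\frac12$. By (14) and $H+h<\frac12$, the sets $I_1$ and $I_2$ are disjoint. As $u\in I_1$ and $I$ is connected, $I_2$ is empty. Hence $|\lambda'-\lambda|<H$.

The $u$-coordinates of the chosen points are therefore more than $2\delta$ apart, and they lie in an interval of length 2. Thus $1/(16rH)\le1+1/\delta\le2/\delta$, which gives $h^2H\ge\delta/512$. Letting $h\downarrow52E_0$, we obtain
$$52^2E_0^2\,(15\delta+104E_\delta)\ge\delta/512.$$
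Finally, $15E_0^2\le E_\delta$ and $512\cdot52^2\cdot104<10^9$. This proves (7).

### F. Proof of Theorem 4

Below, $C$ denotes constants depending only on $N,\rho,G,\Omega$. Choose $v^*\in F(x^*)$ with $-v^*\in N_\Omega(x^*)$. For a fixed $x^0\in\Omega$ and $v^0\in F(x^0)$, strong monotonicity gives $\rho\|x^*-x^0\|\le\|v^0\|$. Hence $\|x^*\|,\|v^*\|\le C$.

Put $\hat x=x^*-\sigma v^*$ and $V=\frac12\|x-\hat x\|^2$. Then $B(\hat x)=-\sigma v^*$, so
$$\langle\sigma^{-1}B(x)+v^*,\,x-\hat x\rangle\ge0.\tag{15}$$
Let $w$ be the change in the right side of the flow caused by replacing $x$ with the copies $y^i$.

For (8), we have $\|w\|\le N(G+1/\sigma)\delta$. By (15),
$$\dot V\le-\rho\|x-\hat x\|^2+\big(G\sigma\|v^*\|+\|w\|\big)\|x-\hat x\|.$$
This proves a).

For (9), put $\ell=\|x-x^*\|$ and $x'=x+\sigma Z$. Since $x-\hat x=(x'-x^*)-\sigma(Z-v^*)$, strong monotonicity and the growth bound give
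$$\langle F^\sigma(x)-v^*,x-\hat x\rangle\ge\rho\,\mathbb E\|x'-x^*\|^2-C\sigma(1+\ell)\ge\rho\ell^2-C\sigma(1+\ell).$$
The symmetric difference of the averaging cubes about $x$ and $y^i$ has at most $N\delta/\sigma$ times the volume of one cube. Hence $\|w\|\le C(1+\ell)\delta/\sigma$ for $\delta\le\sigma$. Together with (15), this yields
$$\dot V\le-\rho\ell^2+C\sigma(1+\ell)+C\frac\delta\sigma(1+\ell)(\ell+\sigma).$$
When $\delta/\sigma$ is below a sufficiently small constant, Young's inequality gives
$$\dot V\le-\frac\rho2\ell^2+C\Big(\sigma+\frac{\delta^2}{\sigma^2}\Big).$$
Since $V\le\ell^2+C\sigma^2$ and $\ell\le\sqrt{2V}+C\sigma$, this proves b).

The case $\delta=0$ of these estimates gives Assumption 1b). Assumption 1a) holds for (9) by (10). It holds for (8) because derivatives of differentiable convex functions converge under locally uniform convergence. Both flows transmit only the actions, so they are multiplier-free.
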